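# ON THE CONTINUITY OF THE MINIMUM SET OF AN ANALYTIC QUASI-CONVEX PROGRAM

Claude

*Autonomous unpublished manuscript*

## PREFACE

This paper belongs to the stability theory of mathematical programming. It carries the rank criterion of Dantzig, Folkman and Shapiro [1] from linear constraints to nonlinear problems that need satisfy no constraint qualification. The problems covered include convex quadratically constrained programs, quasi-convex polynomial programs, and geometric programs in exponential form.

## ABSTRACT

Consider minimization problems in $n$ variables whose objective and $m$ inequality constraints are real analytic and quasi-convex. Let a sequence of them converge, uniformly on bounded sets, to one that has a minimizer. We prove that the feasible sets and minimum sets both converge, for all vanishing right-hand sides that preserve feasibility, if and only if two ranks do not drop in the limit. For polynomials of degree at most $d$, the convergence is then Hölder of order $d^{-n}$ on bounded sets; this order is best possible for even $d$. For families of such polynomial problems with free right-hand sides, a stronger rank condition is necessary and sufficient for the same estimate between any two nearby feasible members.

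## CONTENTS

I. Quasi-Convex Programs (Sections I.1–I.3)

II. Programs of Finite Type (Sections II.1–II.3)

References

---

Suppose that every function in the problem

$$\text{minimize } f_0(x)\quad\text{subject to}\quad f_1(x)\le 0,\ \dots,\ f_m(x)\le 0,\qquad x\in E^n,$$

is changed slightly. When do the feasible set $H$ and the set $M$ of minimizers change only slightly, and by how much?

For $H$ and affine constraints, the qualitative question was answered in [1, Theorems II.2.2 and II.2.6]. Let $I$ index the constraints that vanish throughout the limiting feasible set. The feasible sets converge for all vanishing, feasible changes of the constant terms exactly when the rank of the rows in $I$ does not drop in the limit. It follows that limits of minimizers are minimizers. It does not follow that every minimizer is such a limit.

For nonlinear functions one must decide what rank means. The Jacobian is unsuitable, since its rank is not locally constant even for the constraint $x_1^2\le0$. We use the codimension of the space of directions in which the functions are constant.

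Part I treats a class of quasi-convex functions that contains all the analytic ones. Let $K$ index the objective and the constraints that vanish throughout the limiting minimum set, assumed nonempty. With the constant terms free as above, the rank condition for $I$ is necessary and sufficient for convergence of $H$. The conditions for $I$ and $K$ together are necessary and sufficient for convergence of both $H$ and $M$ (Theorem I.2.3).

Part II adds a finite order of contact $d$, which for polynomials can be taken to be the degree. The same two conditions then give, on bounded sets, a Hölder estimate between the perturbed and the limiting sets. Its exponent is $d^{-\max(k,1)}$, where $k$ is the codimension of the limiting set (Theorem II.2.1). When derivatives also converge, we find exactly which further ranks must be preserved for this estimate to hold between two perturbed problems (Theorems II.2.4 and II.2.6).

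Several earlier results are close to these.

* For linear systems, Daniel [2] proved a Lipschitz estimate under a rank condition. Luo and Tseng [3] characterized local boundedness of Hoffman's constant by ranks of subsystems; theirs is the linear precedent for Theorems II.2.4 and II.2.6.
* For convex, "weakly analytic" constraints, a dimension condition like ours is known to be sufficient for continuity of $H$; see Bank, Guddat, Klatte, Kummer and Tammer [4, Chapter 3]. We claim no novelty for that case of Theorem I.2.1(a). Bank and Mandel [5] treat quasi-convex polynomials with varying right-hand sides, and the polynomial case of Proposition I.1.1 is known from that theory.
* More recent sufficient conditions use a constraint qualification on gradients [6] or, for semidefinite programs, a rank condition on the minimal face [7].
* For one fixed convex system, Hölder error bounds are due to Wang and Pang [8] for quadratics and to Borwein, Li and Yao [9] for polynomials. The optimal exponent $d^{-n}$ for a fixed system of convex polynomials was recently obtained in [10].

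Our contributions are the necessity of the rank conditions for nonlinear programs, the criterion for the whole minimum set, and the two estimates. In the estimates all the functions vary and none need be convex.

# I

# QUASI-CONVEX PROGRAMS

## Section I.1

The *inner limit* of sets $A_r\subset E^n$ consists of the limits of sequences with $x_r\in A_r$ for large $r$. The *outer limit* consists of such limits along subsequences. Both are closed. We write $A_r\to A$ when both equal $A$.

A function is *quasi-convex* if its sublevel sets are convex. A *program* is a list $f=(f_0,\dots,f_m)$ of continuous quasi-convex functions on $E^n$. Put

$$H(f)=\{x\mid f_i(x)\le0,\ 1\le i\le m\},$$

and let $M(f)$ be the set of minimizers of $f_0$ on $H(f)$. The program is *feasible* if $H(f)\ne\emptyset$. For $c\in E^m$, the program $f+c$ has objective $f_0$ and constraints $f_i+c_i$. By $f^r\to f$ we mean uniform convergence on bounded sets.

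For a function $\psi$, define the subspace

$$N(\psi)=\{w\mid \psi(x+tw)=\psi(x)\text{ for all }x\text{ and all real }t\}.$$

For $J\subset\{0,\dots,m\}$, write $f_J=(f_i)_{i\in J}$ and

$$N_J(f)=\bigcap_{i\in J}N(f_i),\qquad \operatorname{rank}f_J=n-\dim N_J(f),$$

with $N_\emptyset(f)=E^n$. For polynomials, $\operatorname{rank}f_J$ is the rank of the matrix whose $j$th column lists the coefficients of $\partial f_i/\partial x_j$, $i\in J$. For affine functions it is the rank used in [1]. A sequence $f^r\to f$ satisfies the *rank condition for $J$* if

$$\limsup_{r\to\infty}\ \operatorname{rank}f^r_J\le\operatorname{rank}f_J .$$

We call a continuous quasi-convex $\psi$ *faithful* if $y-x\in N(\psi)$ whenever $\psi$ is constant on the segment $[x,y]$. For convex functions this is the weak analyticity of [4]. A program is faithful if all its functions are.

**Proposition I.1.1.** Every real analytic quasi-convex function on $E^n$ is faithful.

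*Proof.* Let $\psi=a$ on a segment with direction $w\neq0$, and hence on the line $\ell$ through it. If $\psi(x)\ge a$, the closed convex set $\{\psi\le\psi(x)\}$ contains $\ell$, so it contains the parallel line through $x$. Thus $x$ maximizes $\psi$ on that line, and $\partial_w\psi(x)=0$. The convex set $\{\psi<a\}$ is not all of $E^n$, so its complement contains an open half-space. By analyticity, $\partial_w\psi$ vanishes identically. Q.E.D.

**Lemma I.1.2.** If $\psi$ is faithful, $\psi(x)\le0$ and $\psi(y)<0$, then $\psi((1-t)x+ty)<0$ for $0<t\le1$.

*Proof.* Otherwise $\psi(z)=0$ at some $z$ strictly between $x$ and $y$. Quasi-convexity then forces $\psi=0$ on $[x,z]$. Hence $y-x\in N(\psi)$ and $\psi(y)=0$, a contradiction. Q.E.D.

From now on, except in Section I.3, **the limiting program $f$ is faithful, $M(f)\neq\emptyset$, and the minimum value is $0$.** The last requirement is met by subtracting one constant from all objectives. For statements about $H$ alone we may replace all objectives by zero, so there $f$ need only be feasible.

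For $S\subset\{0,\dots,m\}$ put $L_S=\{x\mid f_S(x)\le0\}$. This set contains $M(f)$. Call $S$ *balanced* if $f_S=0$ throughout $L_S$.

**Lemma I.1.3.** Let $J$ be the set of $i\in S$ for which $f_i=0$ throughout $L_S$. Call $p\in L_S$ *strict* if $f_i(p)<0$ for all $i\in S\setminus J$. Then the strict points are dense in $L_S$, the set $J$ is the largest balanced subset of $S$, and $L_J$ is a translate of $N_J(f)$.

*Proof.* For each $i\in S\setminus J$ choose a point of $L_S$ where $f_i<0$. By Lemma I.1.2 their average $p$ is strict. (If $S=J$, take any $p\in L_S$.) The same lemma, applied to segments ending at $p$, gives density.

Let $y\in L_J$. The points of $[p,y]$ near $p$ belong to $L_S$, so $f_J$ vanishes there. Hence $y-p\in N_J(f)$. Thus $L_J=p+N_J(f)$, and $J$ is balanced. Every balanced subset of $S$ clearly lies in $J$. Q.E.D.

Let $I$ and $K$ be the largest balanced subsets of $\{1,\dots,m\}$ and $\{0,\dots,m\}$. These are the sets described in the introduction. We have $I\cup\{0\}\subset K$. By the lemma, $L_I$ and $L_K$ are the affine hulls of $H(f)$ and $M(f)$, whose codimensions are therefore $\operatorname{rank}f_I$ and $\operatorname{rank}f_K$.

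**Lemma I.1.4.** Let $f^r\to f$.

(a) For every $J$, $\operatorname{rank}f_J^r\ge\operatorname{rank}f_J$ for large $r$. Under the rank condition for $J$, the orthogonal projectors onto $N_J(f^r)$ converge to the projector onto $N_J(f)$.

(b) Let $J$ be balanced and satisfy the rank condition. Let $y_r$ be any points with $\limsup f_i^r(y_r)\le0$ for $i\in J$, and let $p\in L_J$. Then the point of $y_r+N_J(f^r)$ nearest to $p$ tends to $p$.

*Proof.* If $w_r\in N_J(f^r)$ and $w_r\to w$ along a subsequence, then $f_J(x+tw)=\lim f_J^r(x+tw_r)=f_J(x)$. So every cluster point of the projectors is a projector onto a subspace of $N_J(f)$. A convergent sequence of orthogonal projectors has eventually the rank of its limit, and (a) follows.

In (b), write the nearest point as $p+w_r$, with $w_r\perp N_J(f^r)$. Suppose $|w_r|\ge\gamma>0$ and $\gamma w_r/|w_r|\to w$ along a subsequence. For $i\in J$,

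$$f_i^r(p+\gamma w_r/|w_r|)\le\max\{f_i^r(p),f_i^r(y_r)\}.$$

Hence $p+w\in L_J$, so $w\in N_J(f)$. But $|w|=\gamma$, and $w\perp N_J(f)$ by (a). This is impossible. Q.E.D.

## Section I.2

We begin with sufficiency, for which the perturbed programs need not be faithful.

**Theorem I.2.1.** Let $f^r\to f$, with $f^r$ feasible for large $r$.

(a) The rank condition for $I$ implies $H(f^r)\to H(f)$.

(b) The rank conditions for $I$ and $K$ imply $M(f^r)\to M(f)$. In particular, the minima are attained for large $r$, and the minimum values tend to $0$.

*Proof.* (a) The outer limit lies in $H(f)$ by uniform convergence. Let $p$ be a strict point of $H(f)$, and choose $y_r\in H(f^r)$. Lemma I.1.4(b) gives $p_r\to p$ with $f_I^r(p_r)=f_I^r(y_r)\le0$. The other constraints are negative at $p_r$ for large $r$. So the inner limit contains all strict points, and therefore $H(f)$.

(b) Let $p$ be a strict point of $M(f)=L_{\{0,\dots,m\}}$. By (a) there are $x_r\in H(f^r)$ tending to $p$. The closed set

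$$Y_r=\{y\mid f_0^r(y)\le f_0^r(x_r),\ \ f_i^r(y)\le0\text{ for }i\in K\setminus\{0\}\}$$

is nonempty and invariant under translation by $N_K(f^r)$. Let $Y_r'=Y_r\cap(p+N_K(f^r)^\perp)$. By Lemma I.1.4(b), every sequence of points $y_r\in Y'_r$ tends to $p$. Hence $Y_r'$ is compact for large $r$, and $f_0^r$ has a minimizer $z_r$ on it, with $z_r\to p$.

Since $0\in K$, the point $z_r$ minimizes $f_0^r$ on $Y_r$, and so on the set defined by the constraints in $K$ alone. It satisfies the remaining constraints for large $r$. Thus $z_r\in M(f^r)$, and the minimum values tend to $0$. By density, the inner limit contains $M(f)$. A point of the outer limit is feasible and has objective value $0$, so it belongs to $M(f)$. Q.E.D.

Given $f^r\to f$, call a sequence $c^r\in E^m$ *admissible* if $c^r\to0$ and $f^r+c^r$ is feasible for large $r$.

**Theorem I.2.2.** Let $f^r\to f$, with every $f^r$ faithful, and let $U$ be an open set meeting $M(f)$. If the rank condition for $K$ fails, then for some admissible $\{c^r\}$ the inner limit of $M(f^r+c^r)$ omits a point of $M(f)\cap U$. The same holds with $I,H$ in place of $K,M$.

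*Proof.* Choose a strict point $p$ of $M(f)$ and a closed ball $B\subset U$ centered at $p$ on which $f_i<0$ for $i\notin K$. Let $x_r$ minimize $\sum_{i\in K}f_i^r$ on the compact set

$$\{x\in B\mid f_K^r(x)\le f_K^r(p)\}.$$

All cluster points of $\{x_r\}$ lie in $L_K$, so $f_K^r(x_r)\to0$. Put $c_i^r=-f_i^r(x_r)$ for $i\in K\setminus\{0\}$, and $c_i^r=0$ otherwise. Then $x_r\in H(f^r+c^r)$ for large $r$, and $\{c^r\}$ is admissible.

For such $r$, let $y\in M(f^r+c^r)\cap B$. Feasibility and optimality give $f_K^r(y)\le f_K^r(x_r)$. By quasi-convexity this inequality holds at every point of $[x_r,y]$, and the choice of $x_r$ makes it an equality there. Since $f^r$ is faithful,

$$M(f^r+c^r)\cap B\subset x_r+N_K(f^r).$$

The rank condition fails, so a subsequence of these flats converges to a flat $F$ with $\dim F<\dim L_K$. Every point of the inner limit that is interior to $B$ lies in $F$. But $M(f)\supset L_K\cap\operatorname{int}B$, which is not contained in $F$.

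The assertion for $H$ is the case of zero objectives. Q.E.D.

**Theorem I.2.3.** Let $f^r\to f$, where all the programs are faithful (for instance, analytic) and $M(f)\ne\emptyset$.

(a) $H(f^r+c^r)\to H(f)$ for every admissible $\{c^r\}$ if and only if the rank condition holds for $I$.

(b) Both $H(f^r+c^r)\to H(f)$ and $M(f^r+c^r)\to M(f)$ for every admissible $\{c^r\}$ if and only if the rank condition holds for $I$ and for $K$.

*Proof.* Constants do not affect ranks. Apply Theorems I.2.1 and I.2.2. Q.E.D.

## Section I.3

No further convex function can be admitted among the limiting constraints in Theorem I.2.1.

**Theorem I.3.1.** Let $\psi$ be a convex function on $E^n$ that is not faithful. There are feasible convex programs $f^r\to f$, satisfying the rank condition for every $J$, for which $H(f^r)\not\to H(f)$. One constraint of $f$ is $\psi$ minus a constant, and the others are affine.

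*Proof.* Let $\psi$ be constant on a segment with midpoint $p$ and direction $w\notin N(\psi)$. Let $\ell$ be the line through the segment. By convexity, $\psi\ge\psi(p)$ on $\ell$. Take the zero objective, the constraint $\psi-\psi(p)\le0$, and linear inequalities defining $\ell$.

Form $f^r$ by adding $|P(x-p)|^2/r$ to $\psi$, where $P$ projects onto $N(\psi)^\perp$. This increases no rank. However, $H(f^r)=\{p\}$, while $H(f)$ contains the segment. Q.E.D.

Theorem I.2.2 likewise needs its hypothesis on $f^r$. On the real line, the constraints $\max(0,|x|-r)$ have rank $1$ and tend to the zero function. Yet their feasible sets tend to the whole line for all admissible constants.

# II

# PROGRAMS OF FINITE TYPE

## Section II.1

Let $B_R$ be the closed ball of radius $R$ about the origin. Fix any $R$ such that $M(f)$ meets the interior of $B_R$. We compare programs and sets by

$$\|g-h\|=\max_{0\le i\le m}\ \max_{x\in B_{R+1}}|g_i(x)-h_i(x)|,$$

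$$D(X,Y)=\max\Big\{\sup_{x\in X\cap B_R}\operatorname{dist}(x,Y),\ \sup_{y\in Y\cap B_R}\operatorname{dist}(y,X)\Big\}.$$

An empty supremum is $0$, and the distance to the empty set is $\infty$.

Throughout Part II, **$f$ is of type $d$** for an integer $d\ge1$. This means that each $f_i$ is of class $C^d$ and that, whenever $x\in B_{R+1}$ and $w\notin N(f_i)$, one of the derivatives $\partial_w^jf_i(x)$, $1\le j\le d$, is nonzero.

By Proposition I.1.1, quasi-convex polynomials of degree at most $d$ are of type $d$. An affine function plus a positive combination of exponentials of linear functions is of type $2$. Every analytic program is of some finite type: for $x\in B_{R+1}$ and a unit vector $w\perp N(f_i)$ some derivative is nonzero, and these pairs $(x,w)$ form a compact set.

We say that $h^r\to f$ *smoothly* if the $h^r$ are $C^d$ programs whose derivatives of orders $0,\dots,d$ converge to those of $f$ uniformly on bounded sets. For polynomials of degree at most $d$, this is convergence of coefficients.

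Below, $\epsilon_r$ and $\sigma_r$ are positive numbers tending to $0$, and

$$\alpha(J)=d^{-\max(\operatorname{rank}f_J,\,1)},\qquad \rho_r(J)=\epsilon_r^{\alpha(J)}.$$

For large $r$, $\rho_r(J)$ is nondecreasing in $J$, and $\rho_r(\emptyset)=\epsilon_r^{1/d}$. To prove an $O$-estimate, it suffices to prove it along a subsequence of an arbitrary subsequence. We use this without further comment. The *oscillation* of a function on a segment is its maximum there minus its minimum.

**Lemma II.1.1.** Let $h^r\to f$ smoothly and $y_r\to y\in B_{R+1}$. Let $w_r\neq0$ be bounded, with $w_r/|w_r|\to w\notin N(f_i)$. If $\omega_r$ is the oscillation of $h_i^r$ on $[y_r,y_r+w_r]$, then $|w_r|^d=O(\omega_r)$.

*Proof.* Put $\chi_r(t)=h_i^r(y_r+tw_r/|w_r|)$. There are $1\le j\le d$, $\gamma>0$ and $0<\tau\le1$ such that $|\chi_r^{(j)}|\ge\gamma$ on $[0,\tau]$ for large $r$. Let $l_r=\min(\tau,|w_r|)$. The $j$th difference of $\chi_r$ at $0$ with step $l_r/j$ has absolute value at least $\gamma(l_r/j)^j$, by the mean value theorem, and at most $2^j\omega_r$. Finally, $l_r^d\le l_r^j$ and $|w_r|=O(l_r)$. Q.E.D.

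**Lemma II.1.2.** Let $h^r\to f$ smoothly, with the rank condition for $J$. Let $y_r\in B_{R+1}$, and let $v_r$ be bounded. Suppose that, for each $i\in J$, the smaller of the oscillations of $h_i^r$ on $[y_r,y_r+v_r]$ and $[y_r,y_r-v_r]$ is $O(\sigma_r)$. Then

$$\operatorname{dist}(v_r,N_J(h^r))=O(\sigma_r^{1/d}).$$

*Proof.* Replacing $v_r$ by its component $w_r$ orthogonal to $N_J(h^r)$ changes none of the oscillations. We may assume that $w_r\ne0$, that $y_r$ converges, and that $w_r/|w_r|\to w$. By Lemma I.1.4(a), $w\perp N_J(f)$. Hence $w\notin N(f_i)$ for some $i\in J$. Fix the better sign for this $i$ along a subsequence, and apply Lemma II.1.1. Q.E.D.

**Lemma II.1.3.** Let $g^r\to f$, and let $h^r\to f$ smoothly, both with the rank condition for $J$. If $\|g^r-h^r\|\le\epsilon_r$, the projectors onto $N_J(g^r)$ and $N_J(h^r)$ differ by $O(\epsilon_r^{1/d})$.

*Proof.* The subspaces have equal dimension for large $r$, and we may assume it is positive. The norm of the difference of the projectors then equals the greatest distance from a unit vector $v_r\in N_J(g^r)$ to $N_J(h^r)$. For $i\in J$, the oscillation of $h_i^r$ on $[0,v_r]$ is at most $2\epsilon_r$. Apply Lemma II.1.2. Q.E.D.

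**Lemma II.1.4.** Let $h^r\to f$ smoothly, $x_r\in B_{R+1}$, and $h_i^r(x_r)\le\epsilon_r$. Put $C_r=\{h_i^r\le0\}$. Suppose that either

(a) $f_i$ takes a negative value, or

(b) the rank condition holds for $\{i\}$, and the $C_r$ meet a fixed bounded set.

Then $\operatorname{dist}(x_r,C_r)=O(\epsilon_r^{1/d})$.

*Proof.* We may assume $h_i^r(x_r)>0$ and $x_r\to x$, so that $f_i(x)=0$.

In case (a), let $f_i(p)<0$, and let $x_r'$ be the first point of $C_r$ on the segment from $x_r$ to $p$. Then $0\le h_i^r\le\epsilon_r$ on $[x_r,x_r']$. Since $p-x\notin N(f_i)$, Lemma II.1.1 applies.

In case (b), let $x_r'$ be the point of $C_r$ nearest to $x_r$. The same bounds hold on $[x_r,x_r']$, and $x_r'-x_r$ is bounded and orthogonal to $N(h_i^r)$. Lemma II.1.2 applies. Q.E.D.

The last lemma is a quasi-convex form of the familiar device of moving toward a Slater point; compare Robinson [11].

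**Lemma II.1.5.** Let $\psi$ be faithful and negative on the closed ball of radius $\gamma>0$ about $p$. If $0<t\le1$ and $\operatorname{dist}(u,\{\psi\le0\})\le\gamma t$, then $\psi((1-t)u+tp)<0$.

*Proof.* Let $u'$ be the point of $\{\psi\le0\}$ nearest to $u$. The point in question equals $(1-t)u'+tp'$, where $p'=p+(1-t)(u-u')/t$ lies in the ball. Apply Lemma I.1.2. Q.E.D.

## Section II.2

Theorem II.2.1 compares a perturbed program with the limit. It asks no more of the perturbed programs than Theorem I.2.1 did. Theorem II.2.4 compares two perturbed programs, and Theorem II.2.6 shows that its stronger rank hypothesis is needed.

**Theorem II.2.1.** Let $f$ be of type $d$. Let $f^r\to f$ be feasible programs with $\|f^r-f\|\le\epsilon_r$.

(a) Under the rank condition for $I$, $\ D(H(f^r),H(f))=O(\epsilon_r^{\alpha(I)})$.

(b) Under the rank conditions for $I$ and $K$, $\ D(M(f^r),M(f))=O(\epsilon_r^{\alpha(K)})$.

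*Proof.* Fix $p\in M(f)\cap B_R$. If $J$ is balanced and $v\notin N_J(f)$, there is an $i\in J$ with

$$0<f_i(p+tv)\le f_i(p+v)\qquad(0<t\le1).\tag{1}$$

Indeed, $p+tv\notin L_J$ for $t>0$, so some one $f_i$ is positive at $p+tv$ for arbitrarily small $t>0$. Since $f_i(p)=0$, quasi-convexity gives (1).

**Lemma II.2.2.** Let $J$ be balanced, let $V\supset N_J(f)$ be a subspace, and put $e=\dim V-\dim N_J(f)$. Suppose that $v_r$ is bounded, $\operatorname{dist}(v_r,V)=O(\sigma_r)$, and $f_i(p+v_r)\le O(\sigma_r)$ for $i\in J$. Then

$$\operatorname{dist}(v_r,N_J(f))=O(\sigma_r^{1/d^e}).$$

*Proof.* We use induction on $e$, the case $e=0$ being trivial. Since $f$ is locally Lipschitz, we may project $v_r$ onto $V$. We may then assume that $v_r\notin N_J(f)$ and that (1) holds for $v_r$ with a fixed $i$. Lemma II.1.2, with $h^r=f$, gives $\operatorname{dist}(v_r,N(f_i))=O(\sigma_r^{1/d})$.

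The subspace $V'=V\cap N(f_i)$ contains $N_J(f)$ and omits $v_r$. On $V$, the distances to $N(f_i)$ and to $V'$ are seminorms with the same kernel, so they are equivalent. Apply the induction hypothesis to $V'$ and $\sigma_r^{1/d}$. Q.E.D. (II.2.2).

In case (a) put $S=\{1,\dots,m\}$, $J=I$ and $Z_r=H(f^r)$. In case (b) put $S=\{0,\dots,m\}$, $J=K$ and $Z_r=M(f^r)$. In both cases $Z_r\to L_S$, and $0\notin S\setminus J$.

**Lemma II.2.3.** Suppose that $\operatorname{dist}(y_r,L_J)=O(\rho_r(J))$ whenever $y_r\in Z_r\cap B_R$. Then $D(Z_r,L_S)=O(\rho_r(J))$.

*Proof.* Write $\rho_r=\rho_r(J)$. Choose a strict point $q$ of $L_S$ interior to $B_R$, and points $q_r\in Z_r$ tending to $q$. Below, $t_r$ is a sufficiently large constant multiple of $\rho_r$.

Let $y_r\in Z_r\cap B_R$, and let $u_r$ be its projection onto $L_J$. For $i\in S\setminus J$ we have $f_i(y_r)\le\epsilon_r$. By Lemma II.1.4(a), $u_r$ is within $O(\rho_r)$ of $\{f_i\le0\}$. By Lemma II.1.5, $(1-t_r)u_r+t_rq\in L_S$. This point is within $O(\rho_r)$ of $y_r$.

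Conversely, let $x_r\in L_S\cap B_R$. The hypothesis, applied to $q_r$, puts $x_r-q_r$ within $O(\rho_r)$ of $N_J(f)$. By Lemma II.1.3 there is a point $u_r\in q_r+N_J(f^r)$ within $O(\rho_r)$ of $x_r$. Put $z_r=(1-t_r)u_r+t_rq_r$. For $i\in S\setminus J$, Lemmas II.1.4(a) and II.1.5, applied to $f_i+\epsilon_r$, give $f_i(z_r)<-\epsilon_r$. Hence $f_i^r(z_r)<0$ for large $r$. Also $f_J^r(z_r)=f_J^r(q_r)$. Thus $z_r\in Z_r$, and $|z_r-x_r|=O(\rho_r)$. Q.E.D. (II.2.3).

It remains to verify the hypothesis of Lemma II.2.3. Let $y_r\in Z_r\cap B_R$ and $v_r=y_r-p$. In both cases $f_i(y_r)\le\epsilon_r$ for $i\ge1$. Lemma II.2.2 with $V=E^n$ gives

$$\operatorname{dist}(v_r,N_I(f))=O(\rho_r(I)).\tag{2}$$

This proves (a).

For (b), use (a) to choose $x_r\in H(f^r)$ with $|x_r-p|=O(\rho_r(I))$. Since $y_r$ is optimal,

$$f_0(y_r)\le f_0(x_r)+2\epsilon_r=O(\rho_r(I)).\tag{3}$$

If $\operatorname{rank}f_I\ge1$, apply Lemma II.2.2 to $K$, with $V=N_I(f)$ and $\sigma_r=\rho_r(I)$. By (2) and (3), it gives the required bound $O(\rho_r(K))$.

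Suppose instead that $\operatorname{rank}f_I=0$, so that $\rho_r(I)=\epsilon_r^{1/d}$. We may assume that $v_r\notin N_K(f)$ and that (1) holds for $v_r$ with a fixed $i\in K$. Let $j=\operatorname{rank}f_{\{i\}}\ge1$. We claim that

$$\operatorname{dist}(v_r,N(f_i))=O(\epsilon_r^{1/d^j}).\tag{4}$$

If $i\ne0$, Lemma II.1.2 gives the bound $O(\epsilon_r^{1/d})$. If $i=0$, it gives $O(\epsilon_r^{1/d^2})$ by (3), which suffices when $j\ge2$.

If $i=0$ and $j=1$, write $f_0(p+v)=\chi(a\cdot v)$ with $|a|=1$. The function $\chi$ has a zero of some order $s\le d$ at $0$. Near $0$, therefore, $|\chi(t)|$ lies between two positive multiples of $|t|^s$. The cluster points of $y_r$ lie in $M(f)\subset p+N(f_0)$, so $a\cdot v_r\to0$. By (1) and the inequality in (3),

$$0<\chi(a\cdot v_r)\le O(\epsilon_r^{s/d})+2\epsilon_r .$$

Hence $|a\cdot v_r|=O(\epsilon_r^{1/d})$, and (4) is proved. Lemma II.2.2, with $V=N(f_i)$ and $\sigma_r=\epsilon_r^{1/d^j}$, completes the proof. Q.E.D. (II.2.1).

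**Theorem II.2.4.** Let $f$ be of type $d$. Let $g^r$ and $h^r$ be feasible faithful programs converging smoothly to $f$, with $\|g^r-h^r\|\le\epsilon_r$. If both sequences satisfy the rank condition for every balanced set, then

$$D(H(g^r),H(h^r))=O(\epsilon_r^{\alpha(I)}),\qquad D(M(g^r),M(h^r))=O(\epsilon_r^{\alpha(K)}).$$

The first estimate needs the rank condition only for the balanced subsets of $I$.

*Proof.* The first estimate is the second for zero objectives. For the second, we shall find an exact solution near the midpoint of an exact solution and an approximate one. The search proceeds through smaller and smaller flats, in the spirit of facial reduction [12], but uses no multipliers.

**Lemma II.2.5.** Let $F^r\to f$ smoothly, with the $F^r$ faithful and the rank condition holding for every balanced set. Put $C_i^r=\{F_i^r\le0\}$ for $0\le i\le m$. Let $J$ be balanced, and let $x_r,y_r$ tend to a common point of $B_R$. Suppose that, for all $i$,

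$$y_r\in C_i^r,\qquad \operatorname{dist}(x_r,C_i^r)=O(\rho_r(J)),\qquad \operatorname{dist}(x_r-y_r,N_J(F^r))=O(\rho_r(J)).$$

Then there are a balanced set $J^*\supset J$ and, along a subsequence, points $z_r\in y_r+N_{J^*}(F^r)$ with

$$F_i^r(z_r)<0\quad(i\notin J^*),\qquad \big|z_r-\tfrac12(x_r+y_r)\big|=O(\rho_r(J^*)).$$

*Proof.* We use downward induction on the size of $J$. Write $\rho_r=\rho_r(J)$. After moving $x_r$ by $O(\rho_r)$, we may assume $x_r-y_r\in N_J(F^r)$. Let $u_r$ be the midpoint of $x_r$ and $y_r$. It is within $O(\rho_r)$ of each convex set $C_i^r$. Put

$$\delta_i^r=\operatorname{dist}(u_r,\{F_i^r\ge0\}).$$

Along a subsequence, each ratio $\delta_i^r/\rho_r$ is bounded or tends to $\infty$. Let $S$ consist of $J$ and the indices with bounded ratio. Let $J'\supset J$ be the largest balanced subset of $S$.

Suppose first that $J'=J$. Choose a strict point $q$ of $L_S$. Lemma I.1.4(b) gives $q_r\in y_r+N_J(F^r)$ tending to $q$. Put $z_r=(1-t_r)u_r+t_rq_r$, with $t_r$ a large constant multiple of $\rho_r$. For $i\in S\setminus J$, Lemma II.1.5 gives $F_i^r(z_r)<0$. For $i\notin S$ the same holds because $|z_r-u_r|<\delta_i^r$ for large $r$. So we may take $J^*=J$.

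Now suppose that $J'\ne J$. By the induction hypothesis it suffices to prove

$$\operatorname{dist}(x_r-y_r,N_{J'}(F^r))=O(\rho_r(J')).\tag{5}$$

There are three cases.

*The ranks of $f_J$ and $f_{J'}$ are equal.* Then $N_J(F^r)=N_{J'}(F^r)$ for large $r$, and (5) is trivial.

*The ranks are $0$ and $1$.* Choose $i\in J'\setminus J$ with $f_i$ nonconstant. For large $r$ we have $F_i^r(x)=\chi_r(a_r\cdot x)$, where $a_r$ is a unit normal to $N_{J'}(F^r)$ and $\chi_r$ is faithful and nonconstant. The interval $\{\chi_r\le0\}$ contains $a_r\cdot y_r$ and a point within $O(\rho_r)$ of $a_r\cdot x_r$. By faithfulness and Lemma I.1.2, $\chi_r$ is negative in the interior of this interval. Thus

$$\delta_i^r\ge\tfrac12|a_r\cdot(x_r-y_r)|-O(\rho_r).$$

Since $\delta_i^r=O(\rho_r)$, we obtain (5).

*The remaining case.* Here $\alpha(J')\le\alpha(J)/d$. Let $i\in J'\setminus J$. The $F_i^r$ have a common Lipschitz constant on $B_{R+1}$, so

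$$F_i^r(u_r)\ge-O(\rho_r),\qquad F_i^r(x_r)\le O(\rho_r),\qquad F_i^r(y_r)\le0.$$

By quasi-convexity, $F_i^r\ge F_i^r(u_r)$ throughout at least one of $[u_r,x_r]$ and $[u_r,y_r]$. Its oscillation on that half is $O(\rho_r)$. For $i\in J$ the oscillation is zero. Lemma II.1.2 bounds the distance in (5) by $O(\rho_r^{1/d})$, which suffices. Q.E.D. (II.2.5).

By Theorem I.2.1, both minimum sets tend to $M(f)$. Let $x_r\in M(g^r)\cap B_R$, and let $y_r$ be the nearest point of $M(h^r)$. By symmetry it suffices to show that $|x_r-y_r|=O(\rho_r(K))$. We may assume that $x_r$ converges; then $y_r$ has the same limit.

The minimum values $\mu_r=g_0^r(x_r)$ and $\nu_r=h_0^r(y_r)$ tend to $0$. Subtract them from the respective objectives, and call the resulting programs $\hat g^r$ and $\hat h^r$. These converge smoothly to $f$ and have the same subspaces $N_J$ as before. For $i\ge1$,

$$\hat h_i^r(x_r)\le\epsilon_r,\qquad \hat g_i^r(y_r)\le\epsilon_r.\tag{6}$$

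Lemma II.1.4 is available for both programs and every index $i\ge0$. Indeed, either $f_i$ takes a negative value, or $\{i\}$ is balanced and alternative (b) holds.

We claim that, along a subsequence, $F^r=\hat h^r$ satisfies the hypotheses of Lemma II.2.5 for some $J$.

If $\mu_r\le\nu_r$ along a subsequence, the first inequality in (6) also holds for $i=0$. Lemma II.1.4 then proves the claim with $J=\emptyset$.

Otherwise the second inequality in (6) holds for $i=0$. Apply Lemma II.2.5 to $\hat g^r$ and the empty set, with $x_r$ and $y_r$ interchanged. We obtain a balanced $J$ and points $z_r'\in x_r+N_J(g^r)$ within $O(\rho_r(J))$ of the midpoint. These points are feasible for $g^r$, so $\hat g_0^r(z_r')$ cannot be negative. Therefore $0\in J$. The vector $y_r-x_r$ is within $O(\rho_r(J))$ of $2(z_r'-x_r)\in N_J(g^r)$, so Lemma II.1.3 gives

$$\operatorname{dist}(x_r-y_r,N_J(h^r))=O(\rho_r(J)).$$

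As $0\in J$, the function $\hat h_0^r$ vanishes on $y_r+N_J(h^r)$. Hence $x_r$ is within $O(\rho_r(J))$ of $\{\hat h_0^r\le0\}$. The indices $i\ge1$ are covered by (6) and Lemma II.1.4. This proves the claim.

Lemma II.2.5 now gives points $z_r$ with $\hat h_i^r(z_r)\le0$ for all $i$, that is, $z_r\in M(h^r)$. Since $y_r$ is the nearest such point and $J^*\subset K$,

$$|x_r-y_r|\le|x_r-z_r|\le\tfrac12|x_r-y_r|+O(\rho_r(K)).$$

The estimate follows. Q.E.D. (II.2.4).

For the rest of the paper, write

$$\Delta(g,h)=D(H(g),H(h))+D(M(g),M(h)).$$

**Theorem II.2.6.** Let $f^r\to f$, with every $f^r$ faithful, and suppose that the rank condition fails for some balanced $J$. Then there are $r_j\to\infty$ and $b^j,c^j\to0$ such that $g^j=f+b^j$ and $h^j=f^{r_j}+c^j$ are feasible, $\Delta(g^j,h^j)>0$, and

$$\|g^j-h^j\|^\beta/\Delta(g^j,h^j)\to0\qquad\text{for every }\beta>0.$$

*Proof.* For $1\le i\le m$, put $b_i^j=0$ if $i\in J$, and $b_i^j=-1/j$ otherwise. If $0\notin J$, then $H(g^j)\supset H(f)$, and the set $I$ belonging to $g^j$ is exactly $J$. If $0\in J$, then $g^j$ has minimum value $0$, because $J$ is balanced. In that case $M(g^j)\supset M(f)$, and the set $K$ belonging to $g^j$ is exactly $J$.

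Fix $j$. Apply the corresponding assertion of Theorem I.2.2 to $f^r+b^j\to g^j$, with $U=\operatorname{int}B_R$. It gives admissible vectors $a^r$ and a number $0<\gamma_j\le1/2$ such that $\Delta(g^j,f^r+b^j+a^r)\ge\gamma_j$ for infinitely many $r$. Choose such an $r=r_j\ge j$ so large that, with $c^j=b^j+a^{r_j}$, the program $h^j$ is feasible, $|a^{r_j}|\le1/j$, and $\|g^j-h^j\|\le\gamma_j^{\,j}$. The ratio in the statement is at most $\gamma_j^{\,j\beta-1}$, which tends to $0$. Q.E.D.

**Example 1.** For even $d$ and any rank $1\le k\le n$, the exponents in Theorems II.2.1 and II.2.4 cannot be increased. We use the constraints of [9, Example 3.1], with an objective added:

$$f_0=-x_k,\qquad f_1=x_1^d,\qquad f_i=x_i^d-x_{i-1}\quad(2\le i\le k).$$

Here $H(f)=M(f)=\{x_1=\dots=x_k=0\}$. If $f_1$ is replaced by $f_1-\epsilon$, the minimizers have $x_i=\epsilon^{1/d^i}$ for $i\le k$. We do not claim that the exponents are best possible for odd $d$, or for each individual program.

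**Example 2.** The rank hypotheses of the two theorems differ even for linear constraints. In $E^2$ take the zero objective and

$$x_2\le0,\qquad tx_1-x_2\le0,\qquad x_1\le c,\qquad -x_1\le c,$$

with the limit at $t=c=0$. The ranks for $I$ and $K$ are always $2$, but the rank for the balanced set $\{1,2\}$ drops at $t=0$. For $c>0$, the feasible set contains $(c,0)$ when $t=0$, and lies in $\{x_1\le0\}$ for every $t>0$.

## Section II.3

We now restate the results for parametric families. Let $f^t$ be faithful programs indexed by a metric space $T$. Suppose that $f=f^{t_0}$ is as in Section II.1, and that $f^t\to f$ smoothly as $t\to t_0$. A *member* of the family is a feasible program $f^t+c$. It is *near $f$* when $(t,c)$ is near $(t_0,0)$.

**Corollary II.3.1.** The following are equivalent.

(a) The ranks of $f_I^t$ and $f_K^t$ are constant near $t_0$.

(b) $H(f^t+c)\to H(f)$ and $M(f^t+c)\to M(f)$ as $(t,c)\to(t_0,0)$ through members.

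(c) There is a $C$ such that $\Delta(g,f)\le C\|g-f\|^{\alpha(K)}$ for all members $g$ near $f$.

*Proof.* Theorem I.2.3 and Lemma I.1.4(a) show that (a) and (b) are equivalent. Theorem I.2.2, with $U=\operatorname{int}B_R$, shows that (c) implies (a). If (c) fails, there are members $g^r$ with parameters tending to $(t_0,0)$, and positive $\epsilon_r\to0$, such that $\|g^r-f\|\le\epsilon_r$ and $\Delta(g^r,f)>r\epsilon_r^{\alpha(K)}$. Then (a) fails, by Theorem II.2.1. Q.E.D.

**Corollary II.3.2.** The following are equivalent.

(a) For every balanced $J$, the rank of $f_J^t$ is constant near $t_0$.

(b) There are $C$ and $\beta>0$ such that $\Delta(g,h)\le C\|g-h\|^\beta$ for all members $g,h$ near $f$.

(c) Statement (b) holds with $\beta=\alpha(K)$.

*Proof.* Theorem II.2.4 shows, as in the preceding proof, that (a) implies (c). Clearly (c) implies (b). Theorem II.2.6 shows that (b) implies (a). Q.E.D.

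**Corollary II.3.3.** If $M(f)$ is a single point, the statements of Corollary II.3.1 hold exactly when $\operatorname{rank}f_I^t$ is constant near $t_0$.

*Proof.* In this case $\operatorname{rank}f_K=n$, so the rank condition for $K$ always holds. Q.E.D.

**Corollary II.3.4.** Fix $n,m,d$. Divide the programs formed from quasi-convex polynomials of degree at most $d$ into finitely many classes, placing two together when their ranks agree for every $J$. Let $f$ be such a program, with $M(f)$ meeting the interior of $B_R$. Then there is a $C$ such that

$$\Delta(g,h)\le C\|g-h\|^{1/d^n}$$

for all feasible $g,h$ in the class of $f$ whose coefficients are sufficiently close to those of $f$.

*Proof.* Apply Corollary II.3.2 with $T$ equal to the class of $f$, and note that $\alpha(K)\ge d^{-n}$. Q.E.D.
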